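# How much can heavy correlations help ridge interpolators? A Hurwitz–Radon view

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with $m$ jointly Gaussian samples in dimension $n$. We fix the law of each sample and ask how far the *prediction risk* can be lowered by correlating the samples. It turns out that the double-descent peak can be removed. An octonionic design has risk exactly $\frac43\sigma^2$ at $m=n$, although each of its rows and columns is standard normal. A finite risk at $m=n$ is possible if and only if $4\mid n$. It requires the covariance of the design to have a negative partial transpose, which excludes all separable models and all stationary Gaussian time series. For isotropic features and every $\alpha=m/n\leq1$, we show that the least possible excess variance relative to an orthogonal design has order $\alpha/\log(2/\alpha)$, against $\alpha/(1-\alpha)$ for independent samples. The same order governs optimally tuned ridge regression. The lower bound covers all jointly Gaussian designs and rests on a robust form of the Hurwitz–Radon theorem.

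**Index Terms: Random linear regression; Interpolators; Ridge estimators; Correlations; Hurwitz–Radon matrices.**

## 1 Introduction

The risk of the minimum norm interpolator blows up when the number of samples meets the number of features. For independent samples this peak, and its smoothing by a ridge penalty, are understood precisely [5, 6, 8].

Stojnic [17] extended these characterizations to Gaussian designs with correlated rows, correlated columns and correlated noise. Two of his findings motivate this paper. The peak survives the correlations in his model. His numerical results also show that the interpolator's risk need not increase when the samples become more correlated.

This suggests treating the correlation as a variable to be optimized. *Among all jointly Gaussian designs with a given law for each sample, how low can the risk be? In particular, does Gaussianity force the peak?*

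Within the separable model of [17], with white noise, independent samples are best for the interpolator and the peak is always present. Outside that model both statements fail. A good design has nearly orthogonal rows, and jointly Gaussian rows are nearly orthogonal when the linear maps that generate them nearly anticommute. The question is therefore an approximate version of the Hurwitz–Radon problem on anticommuting matrices. We use this connection to construct good designs and to prove that no design is better by more than a constant factor in the excess risk.

## 2 Mathematical model and definitions

The data follow the linear model
$$
y=X\bar\beta+e,\qquad X\in\mathbb R^{m\times n},\qquad e\sim\mathcal N(0,\sigma^2I),
$$
with $\sigma>0$ and $e$ independent of $X$. For a fresh test point $x$ with the law of one row of $X$, the expected prediction risk of an estimator $\hat\beta$ is $R=\mathbb E\,(x^T\hat\beta-x^T\bar\beta)^2$.

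### 2.1 Dimensions

We write $\alpha=m/n$. All statements hold at finite $m$ and $n$ unless a limit is displayed. Our main interest is the interpolating regime $m\leq n$. Logarithms are natural, and $c,c_0$ are positive absolute constants.

### 2.2 Statistics

A *Gaussian design* is a matrix $X$ with centered, jointly Gaussian entries whose rows $x_1^T,\dots,x_m^T$ each have law $\mathcal N(0,I_n)$. The cross-covariances $C_{ij}=\mathbb E\,x_ix_j^T$ are otherwise arbitrary. Equivalently, for some $r$,
$$
x_i=A_ig,\qquad g\sim\mathcal N(0,I_r),\qquad A_iA_i^T=I_n,\qquad C_{ij}=A_iA_j^T. \tag{1}
$$
In particular, $\|C_{ij}\|\leq1$ and $\mathbb E X^TX=mI$. After whitening the features and normalizing the rows, the model of [17] is the case $C_{ij}=K_{ij}I$.

Let $C$ be the $mn\times mn$ matrix with blocks $C_{ij}$. Its *partial transpose* $C^\Gamma$ is the symmetric matrix with blocks $C_{ij}^T$. We define the *negativity* of the design by
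$$
\nu(X)=\max\{0,-\lambda_{\min}(C^\Gamma)\}.
$$

### 2.3 Estimators

We study the three estimators of [17] and keep their names. For $m\leq n$ and $\mu\geq0$ put
$$
W=\frac1nXX^T,\qquad \xi_X(\mu)=\frac1m\,\mathbb E\operatorname{tr}(W+\mu I)^{-1}.
$$
The trace of the inverse of a singular matrix is taken to be $+\infty$. We average over $\bar\beta$ uniform on the unit sphere, so that the design cannot be tailored to the signal.

**1) Minimum norm interpolator (GLS, $m\leq n$).** Here $\hat\beta=X^T(XX^T)^{-1}y$, and
$$
R_{gls}=1-\alpha+\alpha\sigma^2\,\xi_X(0). \tag{2}
$$

**2) Ridge estimator ($m\leq n$).** Here $\hat\beta=(X^TX+n\mu I)^{-1}X^Ty$. Each eigenvalue $w$ of $W$ contributes $(\mu^2+\sigma^2w)/(n(w+\mu)^2)$ to the risk. This is smallest at $\mu=\sigma^2$, so the optimally tuned risk is
$$
R_{rr}=1-\alpha+\alpha\sigma^2\,\xi_X(\sigma^2). \tag{3}
$$

**3) Least squares (LS, $m\geq n$).** Here $\hat\beta=(X^TX)^{-1}X^Ty$ and $R_{ls}=\sigma^2\,\mathbb E\operatorname{tr}(X^TX)^{-1}$.

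The LS risk does not depend on $\bar\beta$. It is also unchanged if the training and test features are multiplied by $\Sigma^{1/2}$. Hence our statements on LS, and on GLS at $m=n$, hold for every fixed $\bar\beta$ and every feature covariance $\Sigma\succ0$.

Two benchmarks are useful. Since $\mathbb E\operatorname{tr}W=m$, Jensen's inequality gives $\xi_X(\mu)\geq1/(1+\mu)$, the value for an *orthogonal design* $W=I$. For a *separable* design $C_{ij}=K_{ij}I$ with $m\leq n-2$, the inverse Wishart mean gives
$$
\xi_X(0)=\frac{\operatorname{tr}K^{-1}}m\cdot\frac n{n-m-1}\ \geq\ \frac n{n-m-1}\ \longrightarrow\ 1+\frac\alpha{1-\alpha}. \tag{4}
$$
Equality holds for independent samples.

### 2.4 Relevant literature and our contributions

Precise risks for separable row correlations were obtained in [17, 2, 11]. Lahiry and Tieplova [10] go beyond separability by letting groups of features follow different autoregressions. Huang, Ye, Laha and Austern [9] study the additional peaks created by heterogeneous designs. For general Gaussian matrices, the intrinsic freeness theory of [3] describes the spectrum when the correlations are weak, in the sense that $\|C\|=o(n)$. These works analyze given dependence structures. We are not aware of an earlier optimization of the risk over all Gaussian dependence structures.

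Our results are as follows.

- **The peak can be removed** (Theorem 1). If $8\mid n$, there is a Gaussian design with $R_{gls}=\frac43\sigma^2$ at $m=n$.
- **The dimensions that allow it** (Theorem 2). A finite unpenalized risk is possible exactly when $|m-n|\geq2$, or $4\mid m$, or $4\mid n$.
- **The correlations that allow it** (Theorem 3 and Corollary 1). At $m=n$ one has the sharp bound $R_{gls}\geq\sigma^2n/\nu(X)$, together with a sharp ridge counterpart.
- **The best possible gain** (Theorem 4). In the proportional limit, $\inf_X\xi_X(0)-1$ has order $\alpha/\log(2/\alpha)$ throughout $0<\alpha\leq1$.

Several ingredients are known. The Hurwitz–Radon and Hopf–Stiefel theorems can be found in [15]. The blocks in our construction are the orthogonal designs used in space-time coding [18]. Couplings with Gaussian marginals and orthogonal rows appear in [19], but they are not jointly Gaussian. The partial transpose is Peres's test for entanglement [14], and identity (8) is of Stein–Haff type [7].

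Dimension bounds for approximately anticommuting matrices are known in quantum information [16, 13, 4]. The bounds we know there constrain the dimension $n$ itself, and so give nothing when $n\to\infty$ with $\alpha$ fixed. Lemma 1 constrains the ratio $n/m$. Its proof is in the spirit of Nayak's bound for random access codes [12] and uses the matrix Laplace transform method of Ahlswede and Winter [1].

## 3 Precise analysis of the peak

### 3.1 Designs without a peak

Write $N=2^{4a+a'}\cdot(\text{odd})$ with $0\leq a'\leq3$, and let $\rho(N)=8a+2^{a'}$. The Hurwitz–Radon theorem states that real $N\times N$ matrices $J_1,\dots,J_k$ with
$$
J_s^TJ_t+J_t^TJ_s=2\delta_{st}I
$$
exist if and only if $k\leq\rho(N)$. For $k=N=2,4,8$ one can take left multiplication by the basis units of the complex numbers, quaternions and octonions.

**1) One block.** For $g\sim\mathcal N(0,I_N)$, let $D(g)$ be the $k\times N$ matrix with rows $(J_sg)^T$. For fixed $u$, the matrix $\sum_su_sJ_s$ is $\|u\|$ times an orthogonal matrix. Thus $u^TD(g)v$ has variance $\|u\|^2\|v\|^2$ for all fixed $u,v$, and
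$$
D(g)D(g)^T=\|g\|^2I_k,\qquad D(g)^Tu\sim\mathcal N(0,\|u\|^2I_N),\qquad D(g)v\sim\mathcal N(0,\|v\|^2I_k). \tag{5}
$$

**2) Spreading the blocks.** Fix $b\geq1$. For even $p$, let $O_p$ be the $b\times b$ array of $p\times p$ blocks $b^{-1/2}\operatorname{Rot}(2\pi st/b)\otimes I_{p/2}$, $0\leq s,t<b$, where $\operatorname{Rot}$ is a planar rotation. This is a real form of the Fourier matrix. It is orthogonal, and each row has squared norm $1/b$ on each of the $b$ groups of columns.

For even $k\leq\rho(N)$ and independent $g_1,\dots,g_b$, set
$$
X=\sqrt b\;O_k\operatorname{diag}\big(D(g_1),\dots,D(g_b)\big)\,O_N^T\in\mathbb R^{kb\times Nb}. \tag{6}
$$
By (5), every row and every column of $X$ is standard normal.

**3) The spectrum.** Again by (5), $W=O_k\operatorname{diag}(\|g_j\|^2I_k/N)\,O_k^T$. Therefore
$$
\mathbb E(W+\mu I)^{-1}=\omega_N(\mu)I,\qquad \omega_N(\mu):=\mathbb E\frac1{\chi_N^2/N+\mu},\qquad \omega_N(0)=\frac N{N-2}. \tag{7}
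$$

The next theorem records the outcome.

**Theorem 1.** (Hurwitz–Radon designs) *Let $k\leq\rho(N)$ be even, $b=\lfloor n/N\rfloor$ and $1\leq m\leq kb$. There is a Gaussian design with*
$$
\xi_X(\mu)\leq\frac n{Nb}\,\omega_N(\mu)\qquad\text{for all }\mu\geq0.
$$
*If $8\mid n$, there is a Gaussian design with $m=n$ and $R_{gls}=\frac43\sigma^2$. For noise with an arbitrary covariance $\Omega$, the same design has $R_{gls}=\frac43\cdot\frac1m\operatorname{tr}\Omega$.*

*Proof.* Keep the first $m$ rows of (6) and append $n-Nb$ independent standard normal columns. The inverse of a principal submatrix of a positive definite matrix is dominated by the corresponding submatrix of the inverse. Appending columns can only increase $XX^T$, and it changes the normalization of $W$ by the factor $Nb/n$. The first claim now follows from (7).

For the other claims take $k=N=8$. Then $\mathbb E(XX^T)^{-1}=\frac4{3n}I$, and $R_{gls}=\operatorname{tr}\big(\Omega\,\mathbb E(XX^T)^{-1}\big)$. ∎

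### 3.2 Dimensions in which the peak is forced

Suppose that $m\leq n$ and $\mathbb E\operatorname{tr}(XX^T)^{-1}<\infty$. Take independent copies $X^{(1)},X^{(2)},X^{(3)}$ of $X$ and put $X(u)=\sum_su_sX^{(s)}$. For every unit vector $u\in S^2$, the matrix $X(u)$ has the law of $X$. By Fubini's theorem, almost surely
$$
\int_{S^2}s_{\min}(X(u))^{-2}\,du<\infty .
$$
The least singular value is Lipschitz in $u$, so a single zero would make this two-dimensional integral diverge. Hence the bilinear map $(u,v)\mapsto X(u)^Tv$ vanishes only when $u=0$ or $v=0$.

The Hopf–Stiefel theorem states that if a bilinear map $\mathbb R^p\times\mathbb R^m\to\mathbb R^n$ has this property, then $\binom nj$ is even for all $n-m<j<p$. We apply it with $p=3$. If $n=m$, then $n$ and $\binom n2$ are even, so $4\mid n$. If $n=m+1$, then $\binom n2$ is even, so $4\mid n$ or $4\mid m$.

**Theorem 2.** (When a finite risk is possible) *There is an $m\times n$ Gaussian design with finite GLS risk ($m\leq n$), or finite LS risk ($m\geq n$), if and only if $|m-n|\geq2$, or $4\mid m$, or $4\mid n$.*

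*Proof.* The argument above uses only that the entries are centered and jointly Gaussian. It therefore applies to $X^T$ when $m>n$, and necessity follows.

If $|m-n|\geq2$, independent samples give a finite risk. Otherwise take the square design (6) with $k=N=4$, whose size is whichever of $m,n$ is divisible by four. If this is the smaller dimension, append an independent row or column as needed. If it is the larger one, delete a row or column. As in the proof of Theorem 1, the risk stays finite. ∎

### 3.3 Correlations needed to remove the peak

Throughout this subsection $m=n$. Thus $\xi_X(0)=\mathbb E\|X^{-1}\|_F^2$ and $R_{gls}=\sigma^2\xi_X(0)$.

**1) Integration by parts.** Write $X=\sum_ag_aX_a$, with deterministic $X_a$ and independent standard normal $g_a$. For $\eta>0$ let
$$
G=(XX^T+\eta I)^{-1},\qquad \tilde G=(X^TX+\eta I)^{-1},\qquad F=X\tilde G.
$$
Then $\partial F/\partial g_a=\eta GX_a\tilde G-FX_a^TF$. If $f_i^T$ are the rows of $F$, then
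$$
\sum_a\operatorname{tr}(X_a^TFX_a^TF)=\sum_{i,j}f_i^TC_{ij}^Tf_j=\langle F,C^\Gamma F\rangle .
$$
Gaussian integration by parts gives
$$
\mathbb E\operatorname{tr}X^TF=\eta\,\mathbb E\sum_a\operatorname{tr}(X_a^TGX_a\tilde G)-\mathbb E\langle F,C^\Gamma F\rangle . \tag{8}
$$

**2) The interpolator.** Suppose that $\xi_X(0)<\infty$ and let $\eta\to0$. The left side of (8) tends to $n$. We have $\|\eta G\|\leq1$ and $\|\tilde G\|\leq\|X^{-1}\|^2$, and $\eta G\to0$ almost surely. So the first term on the right tends to zero by dominated convergence. Since $\|F\|_F\leq\|X^{-1}\|_F$, we obtain
$$
n\leq\nu(X)\,\xi_X(0). \tag{9}
$$

**3) The ridge estimator.** Suppose now that $\mathbb EXX^T=nI$ and $\nu(X)\leq\theta n$, where $\theta=1-2/N$ for a real $N\geq2$. Put $\eta=n\mu$ and $\xi=\xi_X(\mu)$. Since $G$ and $\tilde G$ have the same spectrum,
$$
\sum_a\operatorname{tr}(X_a^TGX_a\tilde G)\leq\frac12\sum_a\big(\|GX_a\|_F^2+\|X_a\tilde G\|_F^2\big)=n\operatorname{tr}G^2 .
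$$
Moreover, $\mathbb E\operatorname{tr}G^2=-\xi'/n$, $\ \mathbb E\operatorname{tr}X^TF=n(1-\mu\xi)$ and $\mathbb E\|F\|_F^2=\xi+\mu\xi'$. Substitution in (8) yields
$$
(1-\theta)\mu\,\xi'\leq(\mu+\theta)\,\xi-1. \tag{10}
$$

The variable $w=\chi_N^2/N$ satisfies $\mathbb E\,wf'(w)=\frac N2\mathbb E(w-1)f(w)$. Taking $f(w)=1/(w+\mu)$ shows that $\omega_N$ satisfies (10) with equality. Consequently
$$
\big(\xi_X(\mu)-\omega_N(\mu)\big)\,e^{-N\mu/2}\mu^{-N\theta/2}
$$
is nonincreasing in $\mu>0$. It tends to zero as $\mu\to\infty$, so it is nonnegative.

**Theorem 3.** (Sharp bounds at the threshold) *Let $X$ be a Gaussian design with $m=n$.*

*(i) $R_{gls}\geq\sigma^2n/\nu(X)$. In particular, $R_{gls}=\infty$ if $C^\Gamma\succeq0$.*

*(ii) If $\mathbb EXX^T=nI$ and $\nu(X)\leq(1-2/N)n$ with $N\geq2$, then $R_{rr}\geq\sigma^2\omega_N(\sigma^2)$.*

*For $k=N\in\{2,4,8\}$, the design (6) attains equality in both bounds.*

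*Proof.* The two bounds were derived above. For a single square block $D(g)$, the off-diagonal matrices $C_{ij}$ are skew-symmetric, so $C^\Gamma=2I-C$. The eigenvalues of $C$ are $0$ and $N$, so the block has negativity $N-2$.

For deterministic $F$ we have $\langle F,C^\Gamma F\rangle=\mathbb E\operatorname{tr}(X^TFX^TF)$. This shows that the negativity is unchanged by orthogonal factors on either side of $X$. It also shows that the form splits over independent diagonal blocks. Hence (6) has $\nu=b(N-2)=(1-2/N)n$, and equality follows from (7). ∎

**Corollary 1.** (Standard dependence models) *Let $m=n$.*

*(i) If every $C_{ij}$ is symmetric, or if the rows are consecutive values of a stationary Gaussian vector time series, then $R_{gls}=\infty$.*

*(ii) For even $n$, the least value of $R_{rr}$ among stationary designs with $\mathbb EXX^T=nI$ is exactly*
$$
\sigma^2\int_0^\infty\frac{e^{-w}}{w+\sigma^2}\,dw .
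$$

*(iii) If each sample is correlated with at most $\kappa-1$ others, where $\kappa\geq2$, then $R_{gls}\geq\sigma^2n/(\kappa-2)$. If $4\mid\kappa$ and $\kappa\mid n$, some such design has $R_{gls}=2\sigma^2n/\kappa$.*

*Proof.* (i) In the first case $C^\Gamma=C$. In the second case $C_{ij}^T=C_{n+1-i,\,n+1-j}$, so $C^\Gamma$ is the covariance of the time-reversed sample. In both cases $C^\Gamma\succeq0$.

(ii) The lower bound is Theorem 3(ii) with $N=2$. For equality take $x_t=S^tg$, where $S$ is the cyclic shift with one sign reversed. This series is stationary and has $\mathbb EXX^T=nI$. The eigenvalues of $S$ are the $n$ roots of $z^n=-1$, none of which is real. The eigenvalues of $W$ are the squared moduli of the coordinates of $g$ in the eigenbasis of $S$, and each has law $\chi_2^2/2$.

(iii) Since $C_{ii}=I$ and $\|C_{ij}\|\leq1$, we have $\langle F,C^\Gamma F\rangle\geq(2-\kappa)\|F\|_F^2$. Theorem 3(i) gives the lower bound.

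For the construction, let $p=n/\kappa$ and $b=\kappa/4$. Let $X$ be a $p\times p$ array of independent copies of the quaternionic design (6) of size $\kappa$. Up to orthogonal factors, $X/\sqrt b$ is a direct sum of $b$ matrices of size $4p$. Each has rows $uh_s$, where $u$ runs over the four quaternion units and $h_1,\dots,h_p$ are independent standard normal vectors in $\mathbb H^p=\mathbb R^{4p}$.

The squared Frobenius norm of an inverse is the sum, over the rows, of the inverse squared distance to the span of the other rows. The rows with index $s'\neq s$ span a left $\mathbb H$-submodule of real codimension four. Projection onto its orthogonal complement commutes with left multiplication. So the four rows $uh_s$ project to orthogonal vectors of squared length $\chi_4^2$, and each row contributes $1/2$ in expectation. Thus $\mathbb E\|X^{-1}\|_F^2=b^{-1}\cdot b\cdot4p/2=2p$. ∎

Part (i) covers every sum of separable covariances, and so the models of [17, 2, 10]. Part (iii) determines the best peak under $\kappa$-dependence within a factor of two, and exactly for $\kappa=4$. It also shows that a bounded peak needs heavy correlations: some sample must be correlated with a positive fraction of all the others.

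### 3.4 Numerical results

The table evaluates the variance factor $\xi_X(0)$ from (4), as $n\to\infty$, and from (7). An orthogonal design would give 1.

| $\alpha$ | $1$ | $1/2$ | $5/16$ | $3/16$ | $1/8$ |
|---|---|---|---|---|---|
| $(k,N)$ | $(8,8)$ | $(8,16)$ | $(10,32)$ | $(12,64)$ | $(16,128)$ |
| Best separable design | $\infty$ | 2.000 | 1.455 | 1.231 | 1.143 |
| Design (6) | 1.333 | 1.143 | 1.067 | 1.032 | 1.016 |

At $\alpha=1$ and $\sigma^2=0.01$, tuned ridge regression on independent samples has limiting risk $0.095$. The optimum in Corollary 1(ii) is $0.041$. On the octonionic design, plain interpolation has risk $0.013$.

## 4 Arbitrary inter-row correlations

Theorem 3 alone leaves room for designs with $\nu(X)\approx n$ that would be asymptotically as good as orthogonal ones. The classical Hurwitz–Radon theorem does not exclude them, because it concerns exact anticommutation. We now prove a version that tolerates errors, and then apply it to the risk.

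For a matrix of any shape, put $|M|^2=\frac1n\operatorname{tr}M^*M$, with the corresponding inner product. If $M$ depends on indices in $\{1,\dots,m\}$, then $|M|_{\rm av}$ is the root mean square of $|M|$ over independent uniform indices. We write $\operatorname{av}$ for the average over these indices.

### 4.1 A robust Hurwitz–Radon bound

**Lemma 1.** *Let $m\leq n$, and let $H_1,\dots,H_m$ be Hermitian unitary $n\times n$ matrices. Let $F_1,\dots,F_m$ satisfy $|\sum_iz_iF_i|^2\leq2\sum_i|z_i|^2$ for all $z\in\mathbb C^m$. If*
$$
|H_iH_j+H_jH_i|_{\rm av}^2\leq\gamma\qquad\text{and}\qquad|H_i-F_i|_{\rm av}^2\leq\gamma,
$$
*then $\gamma\geq c_0/\log(2n/m)$.*

The proof uses the fact that a product of an odd number of the $H_i$ nearly commutes with its own factors but nearly anticommutes with a fresh one. An empirical average over the factors must then be far from its mean on a subspace of dimension about $m$. Matrix concentration forbids this unless $n/m$ is large.

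*Proof.* Let $\zeta=1/30$, and let $\ell$ be the least even integer larger than $8\log(7200\,n^2/m^2)$. We assume that $2\ell\gamma\leq\zeta^2$ and derive a contradiction. This gives $\gamma>1/(1800\,\ell)$, which proves the lemma.

On the Hilbert space of $n\times n$ matrices, define the self-adjoint contractions
$$
M_iU=H_iUH_i,\qquad \Phi=\operatorname{av}M_i .
$$

**1) Random words.** Let $V$ be a product of $s$ independently chosen $H$'s, and let $i$ be a further independent index. The average of $V^*H_iV$ over $V$ is $\Phi^sH_i$. Since $1-z^s\leq s(1-z)$ on $[-1,1]$,
$$
\begin{aligned}
|H_iV-(-1)^sVH_i|_{\rm av}^2&=2\operatorname{av}\langle H_i,(1-(-\Phi)^s)H_i\rangle\\
&\leq2s\operatorname{av}\langle H_i,(1+\Phi)H_i\rangle\\
&=s\,|H_iH_j+H_jH_i|_{\rm av}^2\ \leq\ s\gamma .
\end{aligned} \tag{11}
$$

Take independent indices $i_1,\dots,i_\ell,j$, and set
$$
U=H_{i_1}\cdots H_{i_\ell}H_j,\qquad \bar M=\frac1\ell\sum_{t=1}^\ell M_{i_t}.
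$$
By (11) with $s=\ell+1$ and convexity, $|\Phi U+U|_{\rm av}\leq\zeta$.

Next write $U=V_1H_{i_t}V_2$. The words $V_1,V_2$ are independent of $i_t$, and their lengths $t-1$ and $\ell+1-t$ have an even sum. In $M_{i_t}U=H_{i_t}V_1H_{i_t}V_2H_{i_t}$, move the two outer factors through $V_1$ and $V_2$. By (11),
$$
|M_{i_t}U-U|_{\rm av}\leq\sqrt{(t-1)\gamma}+\sqrt{(\ell+1-t)\gamma}\leq\sqrt{2\ell\gamma}\leq\zeta .
$$
Hence
$$
|(\bar M-\Phi)U-2U|_{\rm av}\leq2\zeta . \tag{12}
$$

**2) The words lie near a small subspace.** Define the operator $\Psi Z=\operatorname{av}H_iZF_i$. For unitary $Z$ we have $|\Psi Z-\Phi Z|\leq\sqrt\gamma\leq\zeta$. The Gram matrix of the $H_i$ has trace $m$, and that of the $F_i$ has norm at most 2. Therefore
$$
\|\Psi\|_{HS}^2=\frac{n^2}{m^2}\sum_{i,i'}\langle H_i,H_{i'}\rangle\langle F_i,F_{i'}\rangle\leq\frac{2n^2}m .
$$
Let $\Pi$ project onto the left singular vectors of $\Psi$ with singular values above $\zeta$. This projection is deterministic and has rank $d\leq1800\,n^2/m$. From $U=(U+\Phi U)+(\Psi U-\Phi U)-\Psi U$ we get
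$$
|(1-\Pi)U|_{\rm av}\leq3\zeta . \tag{13}
$$

**3) Many large eigenvalues.** Put $T=\Pi(\bar M-\Phi)\Pi$, and let $Q$ be its spectral projection for $[1,\infty)$. Both depend only on $i_1,\dots,i_\ell$. By (12), (13) and $\|\bar M-\Phi\|\leq2$,
$$
|(1-Q)U|_{\rm av}\leq|(T-2)U|_{\rm av}\leq6\zeta+2\zeta+6\zeta<\tfrac12 .
$$
Write $U=VH_j$. It follows that $|QVF_j|_{\rm av}\geq\frac{\sqrt3}2-\zeta\geq\frac1{\sqrt2}$.

For fixed $i_1,\dots,i_\ell$, the Gram matrix of the family $(VF_j)_j$ has norm at most 2. Hence $\sum_j|QVF_j|^2\leq2\operatorname{rank}Q$, and
$$
\operatorname{av}\operatorname{rank}Q\geq m/4. \tag{14}
$$

**4) Few large eigenvalues.** On the range of $\Pi$, the operator $\ell T$ is a sum of $\ell$ independent, centered, self-adjoint terms $T_t$ of norm at most 2. By convexity, $\operatorname{av}e^{T_t/4}\preceq\cosh(1/2)I\preceq e^{1/8}I$.

Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\leq\operatorname{tr}e^Ae^B$ once for each term gives $\operatorname{av}\operatorname{tr}e^{\ell T/4}\leq d\,e^{\ell/8}$. By the choice of $\ell$,
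$$
\operatorname{av}\operatorname{rank}Q\leq d\,e^{-\ell/8}<m/4 .
$$
This contradicts (14). ∎

### 4.2 Analysis of the GLS and ridge estimators

Let $X$ be any Gaussian design with $m\leq n$, written as in (1). We measure its distance from orthogonality by
$$
\delta=\frac1m\,\mathbb E\operatorname{tr}\phi(W),\qquad \phi(w)=\frac{(w-1)^2}{w+1}.
$$
The identity
$$
\frac1{w+\mu}=\frac1{1+\mu}-\frac{w-1}{(1+\mu)^2}+\frac{(w-1)^2}{(1+\mu)^2(w+\mu)}, \tag{15}
$$
together with $\mathbb E\operatorname{tr}W=m$ and $w+\mu\leq(1+\mu)(w+1)$, gives
$$
\xi_X(\mu)\geq\frac1{1+\mu}+\frac\delta{(1+\mu)^3}. \tag{16}
$$
We bound $\delta$ from below in four steps.

**1) Removing the large eigenvalues of the mean.** Let $K=\mathbb EW$, so that $K_{ij}=\langle A_i,A_j\rangle$. Since $\phi$ is convex, $\operatorname{tr}\phi(K)\leq m\delta$.

Let $P$ be the spectral projection of $K$ for $[0,2]$. Put $B_i=\sum_jP_{ij}A_j$, so that $Y=PX$ has rows $(B_ig)^T$. The Gram matrix of the $B_i$ is $PKP\preceq2I$. Also, $\operatorname{av}B_iB_i^T=\frac1m\mathbb EY^TY\preceq I$. Since $w\leq6\phi(w)$ for $w\geq2$,
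$$
|A_i-B_i|_{\rm av}^2=\tfrac1m\operatorname{tr}(I-P)K\leq6\delta . \tag{17}
$$

Define
$$
\mathcal A_{ij}=A_i^TA_j+A_j^TA_i,\qquad \mathcal B_{ij}=B_i^TB_j+B_j^TB_i,\qquad \epsilon=|\mathcal A_{ij}|_{\rm av}.
$$
In the decomposition $A_i^TA_j-B_i^TB_j=(A_i-B_i)^TA_j+B_i^T(A_j-B_j)$, each term has $|\cdot|_{\rm av}\leq\sqrt{6\delta}$. So $\epsilon\leq|\mathcal B_{ij}|_{\rm av}+4\sqrt{6\delta}$.

For a random $m\times m$ matrix, write $\|M\|_p^p=\frac1m\mathbb E\operatorname{tr}(M^TM)^{p/2}$. Let $\Delta=P(W-K)P$. The variance of $g^TB_i^TB_jg$ is $\frac n2|\mathcal B_{ij}|^2$, so $\|\Delta\|_2^2=\frac\alpha2|\mathcal B_{ij}|_{\rm av}^2$. Therefore
$$
\epsilon^2\leq\frac4\alpha\|\Delta\|_2^2+192\,\delta . \tag{18}
$$

**2) A fourth moment bound.** The function $\phi$ grows only linearly, so we need a higher moment to compare $\|\Delta\|_2^2$ with $\delta$. For any centered Gaussian matrix $Z$, Wick's formula and the Cauchy–Schwarz inequality for the crossing term give
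$$
\mathbb E\operatorname{tr}\big[(ZZ^T)^2\big]\leq2\|\mathbb EZZ^T\|_F^2+\|\mathbb EZ^TZ\|_F^2 . \tag{19}
$$
In particular, $\mathbb E\|YY^T\|_F^2\leq8mn^2+m^2n\leq9mn^2$.

Let $X'$ be an independent copy of $X$, and let $Y'=PX'$. The matrix $YY^T-Y'Y'^T$ has the same law as $YY'^T+Y'Y^T$. By Jensen's inequality, $\|\Delta\|_4\leq\frac2n\|YY'^T\|_4$. We apply (19) to $Z=YY'^T$, conditionally on $X'$. Here
$$
\mathbb E[Z^TZ\mid X']\preceq mY'Y'^T,\qquad \mathbb E[ZZ^T\mid X']\preceq P\,\Xi\,P,\qquad \Xi_{ij}=\sum_{l=1}^mx_l'^TC_{ij}x_l' .
$$
We have $\mathbb E\,\Xi=mnK$. Each summand of $\Xi_{ij}$ has variance at most $2n$, so $\operatorname{Var}\Xi_{ij}\leq2m^2n$. Hence $\mathbb E\|P\Xi P\|_F^2\leq4m^3n^2+2m^4n\leq6m^3n^2$. Altogether $\mathbb E\operatorname{tr}[(ZZ^T)^2]\leq21m^3n^2$, which gives
$$
\|\Delta\|_4^2\leq19\,\alpha . \tag{20}
$$

**3) Controlling the second moment.** Split $W-I=S_0+S_1$ according to whether the eigenvalue of $W$ is at most 2 or larger. We have $(w-1)^2\leq3\phi(w)$ for $w\leq2$, and $w-1\leq3\phi(w)$ for $w\geq2$. Thus
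$$
\|S_0\|_2^2\leq3\delta,\qquad \|S_1\|_1\leq3\delta,\qquad \|P(K-I)P\|_2^2\leq3\delta .
$$
Put $v=\|\Delta\|_2$. From $PS_1P=\Delta+P(K-I)P-PS_0P$ we get $\|PS_1P\|_2\leq v+2\sqrt{3\delta}$. Since $\mathbb E\Delta=0$, Hölder's inequality and $\|M\|_{4/3}^2\leq\|M\|_1\|M\|_2$ give
$$
v^2=\tfrac1m\mathbb E\operatorname{tr}\Delta(W-I)\leq v\sqrt{3\delta}+\|\Delta\|_4\sqrt{3\delta\,\big(v+2\sqrt{3\delta}\big)} .
$$
So either $v\leq2\sqrt{3\delta}$ or $v^3\leq24\,\delta\|\Delta\|_4^2$. By (20), in both cases
$$
\|\Delta\|_2^2\leq12\,\delta+60\,(\alpha\delta)^{2/3}. \tag{21}
$$

**4) Extracting nearly anticommuting unitaries.** Choose an index $o$ such that $\epsilon_i:=|\mathcal A_{io}|$ satisfies $\operatorname{av}\epsilon_i^2\leq\epsilon^2$. The contractions $C_i=A_iA_o^T$ obey
$$
C_i+C_i^T=A_o\mathcal A_{io}A_o^T,\qquad I+C_i^2=A_i\mathcal A_{io}A_o^T,\qquad C_i^TC_j+C_j^TC_i=A_o\mathcal A_{ij}A_o^T .
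$$
Let $\mathrm i=\sqrt{-1}$ and $\tilde H_i=\frac{\mathrm i}2(C_i-C_i^T)$, a Hermitian contraction. The first two identities give $|\tilde H_i-\mathrm iC_i|\leq\epsilon_i/2$ and $|I-\tilde H_i^2|\leq2\epsilon_i$.

Set $H_i=\operatorname{sign}\tilde H_i$, with $\operatorname{sign}0=1$. Since $1-|z|\leq1-z^2$ on $[-1,1]$, we get $|H_i-\mathrm iC_i|\leq3\epsilon_i$. The third identity then gives
$$
|H_iH_j+H_jH_i|\leq|\mathcal A_{ij}|+6\epsilon_i+6\epsilon_j,\qquad\text{so}\qquad|H_iH_j+H_jH_i|_{\rm av}\leq13\,\epsilon .
$$

Finally, put $F_i=\mathrm iB_iA_o^T$. These matrices satisfy the hypothesis of Lemma 1, because the Gram matrix of the $B_i$ is at most $2I$. By (17), $|H_i-F_i|_{\rm av}\leq3\epsilon+\sqrt{6\delta}$. With $\Lambda=\log(2/\alpha)$, Lemma 1 yields
$$
169\,\epsilon^2+12\,\delta\geq c_0/\Lambda . \tag{22}
$$

These estimates lead to our main result.

**Theorem 4.** (The best Gaussian correlations) *There is an absolute constant $c>0$ such that every Gaussian design with $m\leq n$ satisfies, for all $\mu\geq0$,*
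$$
\xi_X(\mu)\geq\frac1{1+\mu}+\frac c{(1+\mu)^3}\cdot\frac\alpha{\log(2/\alpha)} .
$$
*Conversely, let $n\to\infty$ with $m\leq n$ and $m/n\to\alpha\in(0,1]$, where $8\mid n$ if $\alpha=1$. There are Gaussian designs such that, for all $\mu\geq0$,*
$$
\limsup_{n\to\infty}\xi_X(\mu)\leq\frac1{1+\mu}+\frac{15}{(1+\mu)^3}\cdot\frac\alpha{\log(2/\alpha)} .
$$
*Consequently, in this limit and with absolute implied constants,*
$$
\inf_XR_{gls}=1-\alpha+\alpha\sigma^2\left(1+\Theta\Big(\frac\alpha{\log(2/\alpha)}\Big)\right),
$$
$$
\inf_XR_{rr}=1-\frac\alpha{1+\sigma^2}+\frac{\alpha\sigma^2}{(1+\sigma^2)^3}\,\Theta\Big(\frac\alpha{\log(2/\alpha)}\Big).
$$

*Proof.* For the lower bound write $\delta=t\alpha/\Lambda$. We may assume $t\leq1$. Since $\alpha\Lambda\leq1$, inequality (21) gives $\|\Delta\|_2^2\leq72\,\alpha t^{2/3}/\Lambda$. Then (18) gives $\epsilon^2\leq480\,t^{2/3}/\Lambda$. By (22), $10^5\,t^{2/3}\geq c_0$. Hence $t$ is at least an absolute constant, and (16) gives the claim.

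For the upper bound apply (15) to $w=\chi_N^2/N$. By convexity,
$$
\frac{1+\mu}{w+\mu}\leq\frac1{1+\mu}\cdot\frac1w+\frac\mu{1+\mu}.
$$
Since $\mathbb E\frac{(w-1)^2}w=\frac2{N-2}$ and $\mathbb E(w-1)^2=\frac2N$, we obtain
$$
\omega_N(\mu)\leq\frac1{1+\mu}+\frac1{(1+\mu)^3}\cdot\frac2{N-2}.
$$

If $\alpha=1$, use Theorem 1 with $k=N=8$. If $\alpha<1$, let $s\geq0$ be the largest integer with $\alpha<(s+1)16^{-s}$. Theorem 1 applies for large $n$ with $N=8\cdot16^s$ and $k=\rho(N)=8(s+1)$. Maximality gives $\alpha\geq(s+2)16^{-s-1}$, and hence $\log(2/\alpha)\leq(s+1)\log16$. Therefore
$$
\frac2{N-2}\leq\frac8{3N}\leq\frac{16\,\alpha}{3(s+2)}\leq\frac{15\,\alpha}{\log(2/\alpha)} .
$$
The two risk formulas follow from (2) and (3). ∎

#### 4.2.1 Additional observations

*Exact optima.* Since $((XX^T)^{-1})_{ii}\geq\|x_i\|^{-2}$, every design with $n\geq3$ has $\xi_X(0)\geq n/(n-2)$. A single block $D(g)$ attains this value whenever $m\leq\rho(n)$. In particular, $\frac43\sigma^2$ is the exact optimum at $m=n=8$.

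*Joint Gaussianity matters.* Uniformly random orthogonal rows with $\chi_n$ lengths [19] have standard normal marginals and attain $n/(n-2)$ for all $m\leq n$. The gap in Theorem 4 is therefore the cost of requiring the joint law to be Gaussian.

*Least squares.* The transpose of (6) is also a Gaussian design. It has $\alpha=N/k$ and $R_{ls}=\frac{\sigma^2}\alpha\cdot\frac N{N-2}$. By transposition, Theorem 4 gives
$$
R_{ls}\geq\frac{\sigma^2}\alpha\Big(1+\frac c{\alpha\log(2\alpha)}\Big)
$$
for every Gaussian design with $m\geq n$ whose columns are also standard normal. We have not proved this bound without the assumption on the columns.

## 5 Conclusion

We asked how much correlation between Gaussian samples can help the classical linear estimators. At the interpolation threshold, the expected risk is infinite for separable designs, for stationary time series, and for all designs whose dimension is not divisible by four. Quaternionic and octonionic correlations make it bounded. Throughout the interpolating regime, the least possible excess over an orthogonal design has relative order $\alpha/\log(2/\alpha)$, and Hurwitz–Radon designs attain this order.

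Two questions remain open. The first is the exact constant. For $8\mid n$, the optimal risk at $m=n$ lies between $(1+c)\sigma^2$ and $\frac43\sigma^2$, and our $c$ is very small. By Theorem 3, any improvement on the octonions would need negativity above $\frac34n$. The second is the role of anisotropic features when $m<n$, where the design also affects the bias.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 48, 2002.

[2] A. Atanasov, J. A. Zavatone-Veth, and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

[3] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[4] R. Chao, B. W. Reichardt, C. Sutherland, and T. Vidick. Overlapping qubits. *ITCS*, 2017.

[5] L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 22, 2016.

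[6] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.*, 46, 2018.

[7] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, 9, 1979.

[8] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 2022.

[9] K. H. Huang, H. Ye, S. Laha, and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.

[10] S. Lahiry and D. Tieplova. Inference in high-dimensional time series regression models. arXiv:2611.39476.

[11] B. Moniri and H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702.

[12] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[13] D. Ostrev and T. Vidick. Entanglement of approximate quantum strategies in XOR games. *Quantum Inf. Comput.*, 18, 2018.

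[14] A. Peres. Separability criterion for density matrices. *Phys. Rev. Lett.*, 77, 1996.

[15] D. B. Shapiro. *Compositions of Quadratic Forms*. de Gruyter, 2000.

[16] W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. *J. Math. Phys.*, 52, 2011.

[17] M. Stojnic. Precise analysis of ridge interpolators under heavy correlations – a Random Duality Theory view. arXiv:2406.09199.

[18] V. Tarokh, H. Jafarkhani, and A. R. Calderbank. Space-time block codes from orthogonal designs. *IEEE Trans. Inf. Theory*, 45, 1999.

[19] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar. Orthogonal random features. *NeurIPS*, 2016.
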